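# Finite Window Universal Coding of Individual Binary Sequences with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states a time-invariant deterministic universal coder needs if the probability it assigns may depend only on a finite window of the past. We consider individual binary sequences and measure the asymptotic code length per bit in excess of the empirical entropy. We show that the best $K$-state machine of this kind has redundancy $K^{-1/2}$, up to a power of $\log K$. For the upper bound we introduce a "self-synchronizing counter", which uses a window of length about $\sqrt K$ without storing it. For the lower bound we show that every finite window machine, however long its window, has redundancy $\Omega((K\log K)^{-1/2})$. Unrestricted machines are known to achieve $O(K^{-2/3})$, so the requirement to forget the distant past changes the exponent.

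## I. Problem setting

Suppose that an observer joins a binary stream late, or loses track of it, and wishes to recover the probabilities used by its coder from the most recent bits alone. The obvious way to allow this is to let the coder store those bits, which takes exponentially many states. We ask how many states are really needed.

We use the model of Meron and Feder [1]. A time-invariant deterministic finite state (TI-DFS) machine $U$ has finitely many states, all reachable from an initial state $s_*$. At state $s$ it assigns probability $p_s\in(0,1)$ to the next bit being '1'. Write $su$ for the state reached from $s$ by the word $u$, and $P_s(u)$ for the product of the probabilities assigned along the way.

Let $\theta(u)$ be the probability of $u$ under independent Bernoulli($\theta$) bits, and let $\hat P(u)=\max_\theta\theta(u)=e^{-|u|H_{emp}(u)}$. The redundancy, in nats, is

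$$R_U=\limsup_{T\to\infty}\ \max_{|x|=T}\ \frac1T\ln\frac{\hat P(x)}{P_{s_*}(x)} .$$

We call $U$ a *$w$-window machine* if $p_{su}=p_{s'u}$ for all states $s,s'$ and all words $u$ of length $w$. After merging states that give the same probabilities on every continuation, this becomes

$$su=s'u\qquad\text{whenever } |u|=w. \tag{1}$$

Machines satisfying (1) are the definite automata of [2].

Let $R(K,w)$ be the infimum of $R_U$ over $w$-window machines with at most $K$ states. Theorems 1 and 2 give absolute constants $c_0,C>0$ such that, whenever $M=\min(\sqrt K,w)$ is large enough,

$$c_0\max\left\{\frac1{\sqrt{K\ln K}},\ \frac1w\right\}\ \le\ R(K,w)\ \le\ \frac{(\ln M)^C}{M}. \tag{2}$$

We use the following standard facts, where $D$ is the binary divergence. If $u$ has length $t$ and $c$ ones, then $\hat P(u)=\theta(u)e^{tD(c/t\|\theta)}$. The words with given $(t,c)$ have total $\hat P$ at most one. Hence they have total $\theta$-probability at most $e^{-tD(c/t\|\theta)}$, and

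$$\sum_{|u|\le \ell}\hat P(u)\le(\ell+1)^2. \tag{3}$$

Also,

$$2(q-\theta)^2\le D(q\|\theta)\le\frac{(q-\theta)^2}{\theta(1-\theta)}. \tag{4}$$

## II. Candidate machines

We first review what the known machines give for this problem.

**The finite window predictor:** This machine applies the Krichevsky–Trofimov (KT) estimate [3] to the last $w$ bits. Its redundancy does not tend to zero [1]. Moreover, keeping the exact count of ones in the window takes exponentially many states [4].

**Averaged restarts:** Window rules with vanishing regret were given by Foster and Hart for regression [5], and by Schneider and Vodrahalli for prediction with experts [6]. The latter average a learner over all starting points in the window. With the KT estimate as the learner, convexity gives redundancy $O(\log w/w)$. Storing the window takes $K=2^w$ states, so this is only $O(\log\log K/\log K)$. We know of no earlier window machine whose redundancy decays as a power of $K$.

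**The counter with reset:** The machine of Rajwan and Feder [7] restarts the KT estimate periodically and has redundancy $\Theta(\log K/\sqrt K)$. It is not a window machine, since it remembers the time modulo its period forever.

**The exponentially decaying memory (EDM) machine:** This machine achieves $O(K^{-2/3})$ [1]. It discounts the past, but Theorem 2 implies that for large $K$ it is not a window machine of any length. The best published lower bound we know for window machines is the bound $\Omega(K^{-4/5})$ of [1] for all TI-DFS machines.

## III. The "self-synchronizing counter" (SSC) machine

The SSC is a counter whose resets are triggered by the data. It resets when it sees a pattern ranked at least as high as those seen recently, an idea related to local-maximum chunking of files [8]. A malicious sequence can then force frequent resets by repeating one pattern. The machine protects itself in two ways: it bets on such repetitions, and it carries a rough frequency estimate across resets. The estimate makes a reset cheap enough for the bets to pay for it.

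Let $n$ be a large power of two, and put

$$\lambda=\ln n,\qquad \Lambda=\lambda^4,\qquad \delta=\lambda^{-4},\qquad B=\lceil2\lambda^5\rceil,\qquad b=\lceil10\lambda\rceil .$$

We regard the input as preceded by $0^n$.

**Markers:** The *context* of the past is its shortest suffix $u$ with $\max_{\delta\le\theta\le1-\delta}\theta(u)\le\lambda^{-16}$. A context has length at most $B$, and minimality gives $\hat P(u)>\delta\lambda^{-16}$. By (3) there are $\lambda^{O(1)}$ contexts. The current context and the next bit determine the next context.

The machine stores $(u,a,r)$, where $a^r$ is the current run of equal bits and $u$ is the context just before that run.

Let $r_1=1$ and $r_{i+1}=r_i+\lceil r_i/B\rceil$. A *marker* is a word $ua^{r_i}$, where $r_i<n$ and $u$ is a context ending in the opposite bit $\bar a$. There are $Z=\lambda^{O(1)}$ markers. Give them distinct ranks $1,\dots,Z$, so that a longer final run always has a higher rank. The triple $(u,a,r)$ tells which marker, if any, the input currently ends with.

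When $r$ reaches $n$, the machine discards everything but $a$ and enters a *waiting state*, where it assigns probability $1-1/n$ to $a$. It leaves on the first $\bar a$. The bits after this one, up to the next entry into a waiting state, form an *epoch*. The initial state is the waiting state for $a=0$.

**Segments:** Each epoch is cut into segments. The machine stores the length $t$ and the number of ones $c$ of the current segment. It also stores a *level* $z$, which equals $Z$ at the start of an epoch. After each bit it applies the first of the following rules whose condition holds, if any.

- **(a)** If $r=n$, end the segment and the epoch.
- **(b)** If the input ends with a marker of rank at least $z$, end the segment and set $z$ to that rank.
- **(c)** If $t=n$ or $r\min(c,t-c)\ge10n\Lambda$, end the segment and replace $z$ by $\max(z-1,1)$.

A segment is a *repeat* if both it and the preceding segment of the epoch end by rule (b), with the same marker. One extra bit of memory lets the machine recognize repeats.

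**The carried interval:** As in [1, 7], we measure probabilities on the Jeffreys scale, $\alpha(\theta)=\frac2\pi\arcsin\sqrt\theta\in[0,1]$. With $\Delta=\alpha(q)-\alpha(\theta)$,

$$D(q\|\theta)\ge\Delta^2,\qquad\text{and}\qquad D(q\|\theta)\le\pi^2\Delta^2\ \text{ if $\theta$ lies between $q$ and $\tfrac12$}. \tag{5}$$

The first bound follows from the Bhattacharyya bound $D\ge-2\ln\cos(\pi\Delta/2)$. The second follows from (4) and $d\theta/d\alpha=\pi\sqrt{\theta(1-\theta)}$.

The machine stores a scale $L=2^j$, an age $k$, and possibly an interval

$$I=\{\theta:|\alpha(\theta)-\mu|\le h\},$$

where $h$ is an integer power of two and $\mu\in[0,1]$ is a multiple of $h/2$. An epoch starts with $j=k=0$ and no interval.

After each bit of a segment, including the last, a held interval is updated as follows. If $t>L$, it is discarded. Otherwise it is *widened* as many times as needed to make

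$$\sqrt t\,|\alpha(c/t)-\mu|\le8h\sqrt L. \tag{6}$$

One widening replaces $(\mu,h)$ by $(h\lfloor\mu/h\rfloor,\,2h)$. The new interval contains the old one, and no widening occurs once $h\ge1/8$.

When a segment ends by (b) or (c), the machine increases $k$ by one and tests whether $b\lceil\log_2t\rceil\ge bj-k$.

- If so, it *renews*. It sets $j=\lceil\log_2t\rceil$ and $k=0$. With the new $L$, it takes $h$ to be the least power of two that is at least $4\sqrt{\Lambda/L}$, and rounds $\alpha(c/t)$ down to a multiple $\mu$ of $h/2$.
- If not, it keeps an unwidened interval and discards a widened one.

Thus $j\le\log_2n$, and a renewal occurs at least once every $b\log_2n\le15\lambda^2$ segments. Whether the current interval has been widened can be read from $h$ and $L$.

**The probabilities:** We use maximized likelihoods as weights, following Shtar'kov [9]. For a segment $\sigma$, let $\sigma^-$ be $\sigma$ with its last run deleted. Let $I$ be the interval held after its last bit, before the renewal test. Put

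$$W(\sigma)=n^{-4}\hat P(\sigma^-)+\begin{cases}e^{\Lambda}\max_{\theta\in I}\theta(\sigma)&\text{if $I$ is held and was widened,}\\ 2\max_{\theta\in I}\theta(\sigma)&\text{if $I$ is held and unwidened, and $\sigma$ is a repeat,}\\ 0&\text{otherwise.}\end{cases}$$

This weight is determined by the last bit and the state in which it is read. For a non-waiting state $s$, let $V(s)$ be the total weight of all ways to finish the current segment from $s$. The machine assigns to each bit the fraction of $V(s)$ contributed by continuations starting with that bit. The product telescopes, so a segment $\sigma$ begun at $s$ receives probability $W(\sigma)/V(s)$.

**Theorem 1:** *For every sufficiently large power of two $n$, the SSC machine has at most $n^2(\ln n)^{O(1)}$ states, is a window machine of length $n(\ln n)^{O(1)}$, and has redundancy $O((\ln n)^2/n)$ over all binary sequences.*

Taking the largest $n$ allowed by $K$ and $w$ gives the upper bound in (2).

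**Proof:**

*Step 1: the number of states.* All registers other than $r,t,c,\mu$ together take $\lambda^{O(1)}$ values. For each $t<n$, rule (c) leaves at most

$$\sum_{r<n}2\left(\frac{10n\Lambda}{r}+1\right)=O(n\Lambda\lambda)$$

pairs $(r,c)$. Given the other registers, (6) leaves $O(\sqrt{n/t})$ values of $\mu$ when $t\ge1$. When $t=0$ there are $O(\sqrt n)$ values, since $h\ge n^{-1/2}$. These numbers sum to $O(n)$ over $t<n$, so there are at most $n^2\lambda^{O(1)}$ states.

*Step 2: the window.* Feed the same input to two copies of the machine. After $n+B$ bits, either both are in the same waiting state or they agree on $(u,a,r)$. From then on they can enter a waiting state only together, which merges them. Suppose this does not happen.

If a marker arrives whose rank is at least both levels, both copies apply (b). From then on their levels and segments agree. Until this happens, the larger level never increases, and by (c) it decreases at least once every $n$ bits until it equals 1. At that point the first bit of the next run supplies the required marker. So the segments agree after $O(nZ)$ bits.

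Now consider the larger of the two values of $bj-k$. At the end of a common segment, if the copy with that value renews, so does the other, and their states become equal. Otherwise the larger value decreases by one. It cannot become negative, so the copies merge within $O(\lambda^2)$ further segments, each of length at most $n$. This proves (1) with $w=n\lambda^{O(1)}$.

*Step 3: repeats are unlikely.* Fix a marker $m=ua^r$, where $r=r_i$, and consider the repeats that can follow it. We claim that there is at most one with length at most $|m|/2$, and that the others have total $\theta$-probability $O(\lambda^{-3})$, uniformly in $\theta\in[0,1]$.

The repeats form a prefix-free set. For each repeat $\sigma$, the word $m\sigma$ ends with $m$, which forces $\sigma$ to end with $\bar aa^r$. No run reaches length $r_{i+1}$ during $\sigma$, since it would trigger (a) or a marker of higher rank.

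If $\sigma_1,\sigma_2$ are repeats of length at most $|m|/2$, then $\sigma_1\sigma_2$ and $\sigma_2\sigma_1$ are suffixes of $m$ of equal length. So one of $\sigma_1,\sigma_2$ is a prefix of the other, and they coincide.

Let $q$ be the $\theta$-probability of the bit $a$. A repeat contains $a^r$ within $n$ bits, so the repeats have total probability at most $nq^r$. This is at most $1/n$ if $(1-q)r\ge2\lambda$. We may therefore assume $(1-q)r<2\lambda$. There are three cases.

- *Case $q\ge1-\delta$.* The current run must stop before reaching length $r_{i+1}$. This has probability at most $(1-q)(1+r/B)\le\delta+2\lambda/B=O(\lambda^{-4})$.

- *Case $q\le\delta$.* Here $r\le4\lambda$, so $r_{i+1}=r+1$. The first run of $\bar a$ must have length at most $r$. This has probability at most $rq\le4\lambda^{-3}$.

- *Case $\delta<q<1-\delta$.* Here $r\le B$, so $r_{i+1}=r+1$ and $|m|\le2B$. Also $\theta(m)\le\lambda^{-16}q^r$.

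  A repeat of length at least $|m|$ has the form $vm$, where $v$ avoids $a^{r+1}$. Cutting into blocks of length $r+1$ shows that the sum of $\theta(v)$ over all such words is at most $(r+1)q^{-(r+1)}$. These repeats contribute at most $(B+1)\lambda^{-16}/\delta=O(\lambda^{-7})$.

  A repeat with $|m|/2<|\sigma|<|m|$ is a suffix of $m$, and $\sigma\sigma$ ends with $m$. Hence $\theta(\sigma)\le\sqrt{\theta(m)}\le\lambda^{-8}$. These repeats contribute at most $2B\lambda^{-8}=O(\lambda^{-3})$.

This proves the claim.

*Step 4: $V(s)\le1$ at the start of every segment.* By (3), the terms $n^{-4}\hat P(\sigma^-)$ sum to at most $2n(n+1)^2/n^4=o(1)$.

Next consider the widened intervals. The starting state determines a chain of $O(\lambda)$ possible ones. Suppose the final interval $I$ has parameters $(\mu,h)$ and its predecessor has parameters $(\mu',h/2)$. At some time $t\le L$, the predecessor failed (6):

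$$\sqrt t\,|\alpha(c/t)-\mu'|>4h\sqrt L .$$

Every $\theta\in I$ has $|\alpha(\theta)-\mu'|\le2h$. By (5), at that time

$$tD(c/t\|\theta)\ge4h^2L\ge64\Lambda .$$

Under $\theta$, the probability of such a deviation within $n$ bits is at most $(n+1)^2e^{-64\Lambda}$. Segments with the same final interval and the same final counts share a maximizing $\theta$. Their weights therefore sum, over all intervals and counts, to at most $O(\lambda)(n+1)^4e^{-63\Lambda}=o(1)$.

Finally consider the repeats with an unwidened interval $I$. They have length at most $L$. Let $\eta$ be the largest power of two not exceeding $1/(2\sqrt L)$, and let

$$\mathcal G=\{\theta\in I:\alpha(\theta)\in\eta\mathbb Z\}.$$

This set has $O(\sqrt\Lambda)=O(\lambda^2)$ points and includes the endpoints of $I$. If the frequency of $\sigma$ lies outside $I$, its likelihood on $I$ is maximized at an endpoint. Otherwise, round the frequency toward $1/2$ to a point of $\mathcal G$ and apply (5). In both cases,

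$$\max_{\theta\in I}\theta(\sigma)\le e^{\pi^2/4}\sum_{\theta\in\mathcal G}\theta(\sigma).$$

The one possible short repeat of Step 3 contains both bits, so it contributes at most $2\cdot\frac14$. The others contribute $O(\lambda^2\cdot\lambda^{-3})$. Altogether $V(s)\le\frac12+o(1)\le1$, so each segment receives probability at least $W(\sigma)$.

*Step 5: the code length.* Fix $\theta\in(0,1)$. Give each segment the *charge* $\ln(2\theta(\sigma)/W(\sigma))$. Its code length exceeds $-\ln\theta(\sigma)$ by at most its charge minus $\ln2$. Since $\hat P(\sigma^-)\ge\hat P(\sigma)\ge\theta(\sigma)$, every charge is at most $5\lambda$.

Call a segment *profitable* if its charge is at most $5\lambda-\Lambda$. This holds in particular if $\hat P(\sigma^-)\ge e^\Lambda\theta(\sigma)$. The following three kinds of segment are profitable.

1. *A segment ended by the second condition of (c).* By symmetry assume $\theta\le1/2$. The segment contains both bits, so it contains the whole current run. If $r\theta\ge\Lambda$, then $\theta(\sigma)\le(1-\theta)^r\hat P(\sigma^-)\le e^{-\Lambda}\hat P(\sigma^-)$. Otherwise $c\ge10n\Lambda/r\ge10\max(n\theta,\Lambda)$, and
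$$tD(c/t\|\theta)\ge c\ln\frac c{t\theta}-c\ge\Lambda .$$

2. *A segment whose renewal produces an interval that misses $\theta$.* With the new $L$ and $h$, we have $t>L/2$ and $|\alpha(c/t)-\alpha(\theta)|\ge h/2\ge2\sqrt{\Lambda/L}$. By (5), $tD(c/t\|\theta)\ge2\Lambda$.

3. *A segment that ends holding a widened interval containing $\theta$.* Here $W(\sigma)\ge e^\Lambda\theta(\sigma)$.

Consider the first $N$ segments of an epoch. Let their total length be $T$, and let $N_p$ of them be profitable. Call a segment *long* if its length exceeds the scale $L$ at its start. A repeat that is not long, and starts with an interval containing $\theta$, has charge at most zero. We count the remaining segments.

- *Non-repeats.* At most $T/n+N_p$ segments end by (c). The level starts at its maximum and falls only through (c), one unit at a time, so the same bound holds for the number of level increases. Apart from the first and last segments, a non-repeat ends by (c), follows a segment ending by (c), or increases the level. So there are at most $3(T/n+N_p)+2$ non-repeats.

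- *Long segments.* The quantity $bj-k$ starts at zero and never exceeds $b\log_2n$. Each renewal test lowers it by at most one, and a test after a long segment raises it by at least $b$. So there are at most $N/b+\log_2n+1$ long segments.

- *Segments, other than the first, that start without an interval containing $\theta$.* Either the last renewal missed $\theta$, or its interval contained $\theta$ and was later widened and discarded. In both cases one of the preceding $15\lambda^2$ segments is profitable. So there are at most $15\lambda^2N_p$ such segments.

The excess code length of the $N$ segments over that of $\theta$ is therefore at most

$$5\lambda\left(\frac{3T}n+\frac Nb+\log_2n+3+(3+15\lambda^2)N_p\right)-(\Lambda-5\lambda)N_p-N\ln2 .$$

The coefficient of $N$ is negative because $b\ge10\lambda$. The coefficient of $N_p$ is negative for large $n$ because $\Lambda=\lambda^4$. What remains is at most $15\lambda T/n+O(\lambda^2)$.

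Staying in a waiting state costs at most $2/n$ per bit, and leaving it costs $\lambda$. Successive departures are at least $n$ bits apart. The unfinished segment at the end of the input costs an amount bounded independently of the input length. All these bounds are uniform in $\theta$, so the redundancy is $O(\lambda^2/n)$. ∎

## IV. Lower bound

**Theorem 2:** *There is an absolute constant $c_0>0$ such that every binary $w$-window machine with at most $K$ states, where $K\ge2$ and $w\ge1$, has redundancy at least $c_0\max\{(K\ln K)^{-1/2},\,w^{-1}\}$.*

The SSC spends its states on the product of a counter and a clock. The proof shows that this product is unavoidable. Low redundancy forces a counter, a finite window forces a clock, and a collision argument shows that their sizes multiply.

**Proof:** We may assume (1). Let $R>0$ be an upper bound on the redundancy, and put $\varepsilon=\sqrt R$ and $T=\lfloor10^{-4}/R\rfloor$. By adjusting $c_0$ we may assume that $R$ is small. For $\theta\in[\frac14,\frac34]$, let $\pi_\theta$ be a stationary distribution of the state under Bernoulli($\theta$) input, and let

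$$G_\theta=\{s:|p_s-\theta|<3\varepsilon\}.$$

*Step 1: the counter.* We claim that $\pi_\theta(G_\theta)\ge17/18$, and that there is a real function $y$ on the states with

$$\mathbb E\,\big|y(sx)-y(s)-(x-\theta)\big|\le3\varepsilon, \tag{7}$$

where $s\sim\pi_\theta$ and $x$ is an independent Bernoulli($\theta$) bit.

As in [1, 10], the redundancy controls every cycle. If $su=s$, repeating $u$ shows that $\ln(\vartheta(u)/P_s(u))\le R|u|$ for every $\vartheta\in(0,1)$. Hence

$$\Psi_\vartheta(s)=\max_u\left\{\ln\frac{\vartheta(u)}{P_s(u)}-R|u|\right\}$$

is finite, because deleting a cycle from $u$ does not decrease the expression. Considering words that begin with $x$ gives

$$g_\vartheta(s,x):=\Psi_\vartheta(s)-\Psi_\vartheta(sx)+R-\ln\frac{\vartheta(x)}{P_s(x)}\ge0 .$$

By stationarity,

$$\mathbb E\,g_\vartheta=R+D(\theta\|\vartheta)-\mathbb E\,D(\theta\|p_s). \tag{8}$$

Taking $\vartheta=\theta$ gives $\mathbb E\,D(\theta\|p_s)\le R$. The bound on $\pi_\theta(G_\theta)$ follows from (4) and Markov's inequality.

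Now take $\vartheta(x)=\theta(x)e^{\varepsilon(x-\theta)-\kappa}$, where $\kappa$ normalizes. Then $\kappa=D(\theta\|\vartheta)\le\varepsilon^2/8$ by Hoeffding's lemma. For $y=(\Psi_\theta-\Psi_\vartheta)/\varepsilon$ we have

$$y(sx)-y(s)-(x-\theta)=\frac{g_\vartheta-g_\theta-\kappa}{\varepsilon}.$$

Both $g_\vartheta$ and $g_\theta$ are nonnegative. By (8), the mean absolute value of the right side is at most $(2R+2\kappa)/\varepsilon\le3\varepsilon$. This proves (7).

*Step 2: the clock.* Let $d(s,s')$ be the least $d\ge0$ such that $su=s'u$ for all words of length $d$. It is finite by (1). If $s\ne s'$, then

$$d(sx,s'x)\le d(s,s')-1 \tag{9}$$

for both bits $x$.

This clock belongs to a pair of states. We attach it to a single state by the "smaller half" device familiar from automaton minimization [11]. The sets $[s]_d=\{s':d(s,s')\le d\}$ are the classes of an equivalence relation, and they grow with $d$. Let

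$$\Gamma(s)=\{d\ge1:\ |[s]_d|\ge2\,|[s]_{d-1}|\}.$$

A class can double at most $\log_2K$ times, so $|\Gamma(s)|\le\log_2K$. If $d(s,s')=d\ge1$, then $[s]_{d-1}$ and $[s']_{d-1}$ are disjoint subsets of $[s]_d=[s']_d$, and the smaller one at least doubles. Thus

$$d(s,s')\in\Gamma(s)\cup\Gamma(s')\qquad\text{whenever }s\ne s'. \tag{10}$$

*Step 3: collisions.* Let $s_0\sim\pi_\theta$ and $s_{t+1}=s_tx_t$, with independent Bernoulli($\theta$) bits $x_t$. Let $d_0>d_1>\dots>d_{T-1}$ be random integers. Assume that $d_t$ is determined by $x_0,\dots,x_{t-1}$ and by initial data, including $s_0$, that are independent of the bits. Put

$$f(s,d)=\sum_{t<T}\Pr(s_t=s,\ d_t=d).$$

We claim that

$$\sum_{s,d}f(s,d)^2\le3\sqrt T. \tag{11}$$

The proof uses the mean distance between two independent walkers as a potential, an idea from the maximum overhang problem [12].

Take two independent copies of the process, the second marked by tildes. The left side of (11) is the expected number of *collisions*, meaning pairs of times at which the copies have the same state and the same clock value.

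Run the copies in stages. At each stage the copy with the larger clock reads its next bit, and both do so if the clocks are equal. A copy that has read $T$ bits has clock $-\infty$, and we stop when both have finished. The clocks strictly decrease, so every collision occurs at some stage. The schedule depends only on the initial data and the bits already read, so each new bit is independent of the preceding stages.

Let $\Delta=y(s)-y(\tilde s)$ be the current difference. A stage changes $\Delta$ by $\xi+e$. Here $\xi$ is the signed sum of the terms $x-\theta$ for the bits read, and $e$ is the signed sum of the corresponding errors in (7). Each copy is stationary in its own time, so the total expected value of $|e|$ over all stages is at most $6T\varepsilon$.

Given the preceding stages, $\xi$ has mean zero, so $|\Delta+\xi|-|\Delta|$ has nonnegative conditional mean. At a collision, $\Delta=0$ and $\xi=x-\tilde x$, so this mean is $2\theta(1-\theta)\ge3/8$. Summing over the stages,

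$$\tfrac38\sum_{s,d}f(s,d)^2\le\mathbb E\big(|\Delta_{\rm end}|-|\Delta_{\rm start}|\big)+6T\varepsilon .$$

On the other hand, (7) and the variance bound for the bits give

$$\mathbb E\big(|\Delta_{\rm end}|-|\Delta_{\rm start}|\big)\le2\,\mathbb E|y(s_T)-y(s_0)|\le\sqrt T+6T\varepsilon .$$

Since $T\varepsilon\le\sqrt T/100$, this proves (11).

*Step 4: counting states.* Let $\theta$ and $\theta'=\theta+6\varepsilon$ lie in $[\frac14,\frac34]$. The sets $G_\theta$ and $G_{\theta'}$ are disjoint. Draw $s_0\sim\pi_\theta$ and $s_0'\sim\pi_{\theta'}$ independently, and drive both by the *same* $T$ bits. Let $\mathbb P$ and $\mathbb P'$ be the laws of this experiment when the bits are Bernoulli($\theta$) and Bernoulli($\theta'$), respectively.

By (4), $D(\theta\|\theta')\le192R$. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{96RT}\le1/10$. The process $s_t$ is stationary under $\mathbb P$, and $s'_t$ is stationary under $\mathbb P'$. Hence, for every $t\le T$,

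$$\mathbb P(s_t\in G_\theta,\ s'_t\in G_{\theta'})\ge1-\tfrac2{18}-\tfrac1{10}. \tag{12}$$

In particular $s_T\ne s'_T$ with positive probability. Thus $w>T$, which gives $R\ge10^{-4}/w$.

Set $d_t=d(s_t,s'_t)$ if $s_t\ne s'_t$, and $d_t=-t$ otherwise. By (9) this sequence strictly decreases. Define the events

$$A_t=\{s_t\in G_\theta,\ d_t\in\Gamma(s_t)\},\qquad A'_t=\{s'_t\in G_{\theta'},\ d_t\in\Gamma(s'_t)\}.$$

By (10), the event in (12) is contained in $A_t\cup A'_t$. Changing the measure once more,

$$\mathbb P(A_t)+\mathbb P'(A'_t)\ge1-\tfrac2{18}-\tfrac2{10}>\tfrac23 .$$

So at least one of $\sum_{t<T}\mathbb P(A_t)$ and $\sum_{t<T}\mathbb P'(A'_t)$ is at least $T/3$. In the first case, apply (11) to $(s_t,d_t)$ under $\mathbb P$. By the Cauchy–Schwarz inequality,

$$\frac T3\le\sum_{s\in G_\theta}\ \sum_{d\in\Gamma(s)}f(s,d)\le\left(|G_\theta|\,\log_2K\cdot3\sqrt T\right)^{1/2}.$$

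In the second case, apply (11) to $(s'_t,d_t)$ under $\mathbb P'$ in the same way. In either case,

$$|G_\theta\cup G_{\theta'}|\,\log_2K\ge T^{3/2}/27 .$$

Finally take $\theta=\frac14+12i\varepsilon$ for $0\le i<\lfloor1/(24\varepsilon)\rfloor$. The corresponding sets $G_\theta\cup G_{\theta'}$ are pairwise disjoint, so

$$K\log_2K\ge\left\lfloor\frac1{24\sqrt R}\right\rfloor\frac{T^{3/2}}{27}=\Omega(R^{-2}).$$

This gives $R=\Omega((K\ln K)^{-1/2})$. ∎

**Remark:** The bounds determine the powers of $K$ and $w$, but not the power of the logarithm. That power is large in our construction, which is meant as an asymptotic result. We have treated only deterministic machines, binary sequences and the single-state comparison class.
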